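# An Elementary Proof of Strong Uniform Consistency of Kernel Density Estimators Under Left Truncation and Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fakoor and Jomhoori (2011) used a strong Gaussian approximation to show that the product-limit kernel density estimator is strongly uniformly consistent for left-truncated, strongly mixing lifetimes. We give a short, self-contained proof whose only probabilistic tools are a binomial tail bound and the Borel–Cantelli lemma. As in their theorem, the kernel has compact support and bounded variation, the truncation distribution starts strictly before the lifetime distribution, and estimation stops short of the upper endpoint of the lifetimes. We need only a continuous density, mixing coefficients that decay faster than every power, and bandwidths $h_n\to0$ with $n^\rho h_n\to\infty$ for some $\rho<1$. Under their smoothness conditions and for $h_n=O(n^{-1/6})$, the same estimate corrects their expansion of the integrated square error.

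**Keywords** Integrated square error; Left truncation; Product-limit estimator; Strong mixing; Strong uniform consistency.

**Mathematics Subject Classification** 62G07; 62G20.

## 1. Introduction and Preliminaries

A survival study can enrol only those subjects who are still alive at their time of entry. Short lifetimes are then underrepresented, and the sample is called left truncated. Woodroofe (1985) developed the basic theory of this model.

Let $X_1,X_2,\dots$ be nonnegative, possibly dependent lifetimes with distribution function (d.f.) $F$, density $f$ and survival function $S=1-F$. Let $T_1,T_2,\dots$ be nonnegative truncation times with d.f. $G$. Of the first $N$ pairs $(X_i,T_i)$, we observe the $n=n(N)$ pairs with $T_i\le X_i$. For a d.f. $L$, put $a_L=\inf\{x:L(x)>0\}$ and $b_L=\sup\{x:L(x)<1\}$, and write $L(J)$ for the mass of an interval $J$. The length of $J$ is $|J|$, and $I(\cdot)$ denotes an indicator.

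The number of observed subjects at risk at time $x$ is $NR_N(x)$, where

$$R_N(x)=\frac1N\sum_{i=1}^N I(T_i\le x\le X_i).$$

The product-limit (PL) estimator of Lynden-Bell (1971) and the associated kernel estimator, with kernel $K$ and bandwidth $h_n>0$, are

$$\widehat F_n(x)=1-\prod_{i\le N:\;T_i\le X_i\le x}\Big(1-\frac1{NR_N(X_i)}\Big),\qquad f_n(t)=\frac1{h_n}\int K\Big(\frac{t-x}{h_n}\Big)\,d\widehat F_n(x). \tag{1.1}$$

Both depend only on the observed pairs.

For independent lifetimes, Gijbels and Wang (1993) and Zhou (1999) studied $f_n$ through asymptotic representations. Under strong mixing, Sun and Zhou (2001) obtained uniform consistency from a strong representation of $\widehat F_n$, and Ould-Saïd and Tatachak (2009) obtained rates for the kernel mode estimator. The related work of Ould-Saïd et al. (2009) combines the Fuk–Nagaev inequality, covariance estimates and previously established rates for PL quantities. It allows polynomial mixing and gives sharper rates than we seek, but assumes a Hölder kernel and bounds on joint densities. El Alem et al. (2024) follow a similar plan for widely orthant dependent data.

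The main consistency theorem of Fakoor and Jomhoori (2011, Theorem 2.2) needs neither of those two assumptions. It covers all bandwidths $h_n\to0$ such that

$$\frac{(\log n)^{-\lambda}}{\sqrt n\,h_n}\to0\quad\text{for some }\lambda>0. \tag{1.2}$$

This range includes $h_n=n^{-1/2}$, where the familiar bound of order $h_n^{-1}\sup|\widehat F_n-F|$ is too weak. Their proof rests on the strong Gaussian approximation of Bolbolian Ghalibaf et al. (2010), together with the modulus of continuity and the law of the iterated logarithm for Kiefer processes.

In this article we prove their theorem by counting observations in intervals. Each count splits into nearly binomial pieces, and a logarithm transfers the resulting bound to $\widehat F_n$. We use no Gaussian process, no earlier result about the PL estimator, and no fact about mixing beyond the following definition.

**Definition 1.1.** The strong mixing coefficient $\alpha(m)$ of a sequence $\{Z_i\}$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(Z_i:i\le k)$ and $B\in\sigma(Z_i:i\ge k+m)$. The sequence is strongly mixing if $\alpha(m)\to0$.

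The individual devices are classical. Density estimators were treated through local increments by Stute (1982) and, for the Kaplan–Meier estimator with independent data, by Schäfer (1986), whose strategy is the closest to ours. Logarithms of PL estimators appear in Breslow and Crowley (1974). Splitting a dependent sum into residue classes goes back to Hoeffding (1963). Lemma A.1 combines the replacement method of Lindeberg (1922) with the bound of Chernoff (1952). It is an elementary counterpart, for indicators, of the comparisons with independent sequences in Bradley (1983) and Yu (1994).

**Assumptions.**

1. The sequence $\{X_i\}$ is stationary, and $\alpha(m)=O(m^{-r})$ for every $r>0$.
2. The $T_i$ are i.i.d. and independent of $\{X_i\}$, the d.f. $G$ is continuous, and $a_G<a_F$.
3. We have $0\le b<b_F$, and $f$, as a function on the real line, is continuous at each point of $[0,b]$.
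4. The kernel $K$ has bounded variation, vanishes outside $(-1,1)$, and integrates to $1$.

These follow from the assumptions of Fakoor and Jomhoori. They require $\alpha(m)=O(e^{-(\log m)^{1+\nu}})$ for some $\nu>0$, a symmetric kernel, and a bounded second derivative of $f$ on the intervals $[0,b]$, $b<b_F$. Continuity at $0$ is automatic, because $a_F>0$.

Section 2 states the results and treats the integrated square error. The Appendix contains the entire proof of consistency.

## 2. Asymptotic Behaviors

Under Assumptions (1) and (2), Lemma A.2 gives $n/N\to\gamma:=P(T_1\le X_1)\ge G(a_F)>0$ a.s. Limits as $N\to\infty$ and as $n\to\infty$ are therefore the same. The following bound takes the place of the Gaussian approximation.

**Theorem 2.1.** *Let Assumptions (1) and (2) hold, and let $f$ be bounded on $[0,c]$, where $c<b_F$. Fix $0<\rho<1$ and put $\delta_n=n^{-\rho}$. Then, uniformly over bounded intervals $J\subset(-\infty,c]$,*

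$$|\widehat F_n(J)-F(J)|=O\Big(\sqrt{\delta_n(|J|+\delta_n)}\Big)\quad a.s. \tag{2.1}$$

The proof is given in the Appendix.

### 2.1. Strong Uniform Consistency

**Theorem 2.2.** *Let Assumptions (1)–(4) hold. If $h_n\to0$ and $n^\rho h_n\to\infty$ for some $0<\rho<1$, then*

$$\lim_{n\to\infty}\ \sup_{0\le t\le b}|f_n(t)-f(t)|=0\quad a.s.$$

The random part of the error is $f_n-\tilde f_n$, where $\tilde f_n(t)=\int K(u)f(t-h_nu)\,du$. It satisfies the following bound.

**Lemma 2.1.** *Let Assumptions (1)–(4) hold and let $h_n\to0$. For every $0<\rho<1$, with $\delta_n=n^{-\rho}$,*

$$\sup_{0\le t\le b}|f_n(t)-\tilde f_n(t)|=O\Big(\sqrt{\delta_n/h_n}+\delta_n/h_n\Big)\quad a.s.$$

Both statements are proved in the Appendix.

**Remark 2.1.** Condition (1.2) gives $h_n\ge n^{-1/2}(\log n)^{-\lambda}$ for large $n$, so that $n^{2/3}h_n\to\infty$. Thus Theorem 2.2 contains Theorem 2.2 of Fakoor and Jomhoori (2011), whatever the value of $\lambda$.

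**Remark 2.2.** Some authors impose the mixing condition on the sequence of observed pairs, each of which has the law of $(X_1,T_1)$ given $T_1\le X_1$. Our proofs cover that convention too, with $N=n$. Lemma A.2 uses only the mixing rate of the pairs and their common law with continuous marginals. In the proof of Theorem 2.1, both $H$ and $R$ are then divided by $\gamma$, which leaves $dH/R$ unchanged.

### 2.2. Integrated Square Error

Lemma 2.1 also yields an expansion of $ISE(f_n)=\int_0^b(f_n(t)-f(t))^2\,dt$. This subsection is not needed for Theorem 2.2.

**Theorem 2.3.** *Let Assumptions (1)–(4) hold. Suppose that $f$ has a bounded second derivative on a neighborhood of $[0,b]$ and that $\int uK(u)\,du=0$. Put $\sigma^2=\int u^2K(u)\,du$. If $h_n=O(n^{-1/6})$, then*

$$ISE(f_n)=\frac{\sigma^4h_n^4}{4}\int_0^b f''(t)^2\,dt+o(h_n^4)+o\Big(\frac1{nh_n^2}\Big)\quad a.s. \tag{2.2}$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2[0,b]$. By Taylor's formula, $h_n^{-2}(\tilde f_n-f)$ converges to $\sigma^2f''/2$ pointwise and boundedly on $[0,b]$, hence in norm. Lemma 2.1 with $\rho=9/10$ gives

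$$nh_n^2\,\|f_n-\tilde f_n\|^2=O\big(n^{1/10}h_n+n^{-4/5}\big)=o(1)\quad a.s.$$

Now expand $\|(\tilde f_n-f)+(f_n-\tilde f_n)\|^2$. By the Cauchy–Schwarz inequality, the cross term is $o\big(h_n^2(nh_n^2)^{-1/2}\big)$, which is $o\big(h_n^4+(nh_n^2)^{-1}\big)$. ∎

**Remark 2.3.** Theorem 2.4 of Fakoor and Jomhoori (2011) states (2.2), with remainders in probability, with the additional term

$$\frac{V_K^2}{nh_n^2}\int_0^bS^2(t)B^2(t,n)\,dt.$$

Here $V_K$ is the total variation of $K$, and $B(\cdot,n)$ is a Gaussian process whose law does not depend on $n$. Subtract the two expansions and multiply by $nh_n^2$. Since $nh_n^6=O(1)$, their expansion can hold only in the degenerate case where this term is zero a.s. The term arises because the upper bound in their (3.17) is afterwards used as an equality, and it should be deleted.

## Appendix

We begin by comparing a sum of weakly dependent indicators with a binomial variable.

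**Lemma A.1.** *Let $\xi_1,\dots,\xi_m$ be $\{0,1\}$-valued with common mean $p$. Suppose that $|E[(\xi_j-p)I(A)]|\le\alpha$ for all $j$ and all $A\in\sigma(\xi_1,\dots,\xi_{j-1})$. Then, for every $\delta>0$,*

$$P\Big(\Big|\frac1m\sum_{j=1}^m\xi_j-p\Big|>\sqrt{\delta(p+\delta)}\Big)\le2e^{-m\delta/4}+2m\alpha.$$

*Proof.* Take i.i.d. Bernoulli$(p)$ variables $\eta_1,\dots,\eta_m$, independent of the $\xi_j$, and put $W_j=\sum_{i<j}\xi_i+\sum_{i>j}\eta_i$. For every integer $k$,

$$P(W_j+\xi_j\ge k)-P(W_j+\eta_j\ge k)=E\big[(\xi_j-p)I(W_j=k-1)\big].$$

Conditioning on the $\eta_i$ shows that the right side is at most $\alpha$ in absolute value. The left sides telescope when summed over $j$. Hence each upper or lower tail probability of $\sum\xi_j$ is within $m\alpha$ of the corresponding one for $\sum\eta_j$.

For $|s|\le1$ we have $Ee^{s(\eta_1-p)}\le e^{p(e^s-1-s)}\le e^{(p+\delta)s^2}$. Markov's inequality with $s=\pm\frac12\sqrt{\delta/(p+\delta)}$ bounds each of the two binomial tails by $e^{m(\delta/4-\delta/2)}=e^{-m\delta/4}$. ∎

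Let $Q$ be the law of $(X_1,T_1)$, and let $Q_N$ be the empirical measure of the first $N$ pairs. Let $\mathcal A$ be the class of sets

$$\{(x,t):x\in J,\ t\in J',\ t\le x\},$$

where $J$ and $J'$ are intervals, possibly empty or unbounded. From now on, fix $0<\rho<1$ and put $\delta=N^{-\rho}$.

**Lemma A.2.** *Under Assumptions (1) and (2), uniformly over $A\in\mathcal A$,*

$$|Q_N(A)-Q(A)|=O\Big(\sqrt{\delta(Q(A)+\delta)}\Big)\quad a.s.$$

*Proof.* The pairs $(X_i,T_i)$ have mixing coefficients at most $\alpha(m)$. To see this, condition on $\{T_i\}$ and apply Definition 1.1 to $\{X_i\}$. The conditional probabilities of the past event and of the future event depend on disjoint sets of the $T_i$. They are therefore independent, and taking expectations gives the claim.

Split $\{1,\dots,N\}$ into residue classes modulo $q=\lceil N^{(1-\rho)/2}\rceil$. Within each class, Lemma A.1 applies to the indicators $I((X_i,T_i)\in A)$ with $\alpha=\alpha(q)$. Since $Q_N(A)$ is a weighted mean of the class averages,

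$$P\Big(|Q_N(A)-Q(A)|>\sqrt{\delta(Q(A)+\delta)}\Big)\le2q\,e^{-\delta\lfloor N/q\rfloor/4}+2N\alpha(q). \tag{A.1}$$

Both $q$ and $\delta\lfloor N/q\rfloor$ are asymptotic to $N^{(1-\rho)/2}$, so the right side is $O(N^{-6})$.

Cut the line at the $j/N$-quantiles, $1\le j<N$, of both marginals of $Q$. This gives at most $2N$ cells, each of mass at most $1/N$ under either marginal. There are $O(N^4)$ sets in $\mathcal A$ for which $J$ and $J'$ are unions of cells. By the Borel–Cantelli lemma, a.s. for all large $N$, the event in (A.1) occurs for none of them.

An interval contains all but at most two of the cells that it meets. Hence every $A\in\mathcal A$ lies between two of these sets, $A^-\subset A\subset A^+$, with $Q(A^+\setminus A^-)\le4/N\le4\delta$. The lemma follows from $Q_N(A^-)\le Q_N(A)\le Q_N(A^+)$. ∎

We shall use one standard inequality twice. Let $\varphi$ have total variation $V<\infty$ on a compact interval, let $J$ be a subinterval, and let $\mu$ be a finite signed measure. Then

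$$\Big|\int_J\varphi\,d\mu\Big|\le(\sup|\varphi|+V)\sup_{J'\subset J}|\mu(J')|, \tag{A.2}$$

where $J'$ runs over intervals. Indeed, $\varphi$ equals its value at the left endpoint plus $\varphi_1-\varphi_2$, where the $\varphi_k$ are nonnegative and nondecreasing and their maxima add up to $V$. Moreover, $\int_J\varphi_k\,d\mu=\int_0^{\max\varphi_k}\mu(J\cap\{\varphi_k>s\})\,ds$, and each set $J\cap\{\varphi_k>s\}$ is an interval.

**Proof of Theorem 2.1.** Almost surely, neither $F$ nor $\widehat F_n$ has mass on $(-\infty,a_F]$. We may therefore assume that $c>a_F$ and $J\subset[a_F,c]$. Put $\varepsilon_J=\sqrt{\delta(|J|+\delta)}$. As $n\le N$, we have $\delta\le\delta_n$, so it suffices to prove the bound $O(\varepsilon_J)$. All estimates below hold a.s., uniformly in $J$. Note that

$$\varepsilon_J\le|J|+\delta,\qquad\sqrt\delta\,(|J|+\delta)=O(\varepsilon_J).$$

Define

$$H_N(J)=\frac1N\sum_{i=1}^NI(X_i\in J,\ T_i\le X_i),\qquad H(J)=\int_JG\,dF,\qquad R=GS.$$

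Both $H_N(J)$ and $R_N(x)$ have the form $Q_N(A)$ with $A\in\mathcal A$. Their means are $H(J)=O(|J|)$ and $R(x)$, so Lemma A.2 gives

$$H_N(J)-H(J)=O(\varepsilon_J),\qquad\sup_x|R_N(x)-R(x)|=O(\sqrt\delta). \tag{A.3}$$

On $[a_F,c]$ we have $R\ge G(a_F)S(c)>0$. The function $1/R$ has bounded variation there, being a product of two bounded monotone functions.

Let $\Lambda(J)=\int_JdF/S=\int_JdH/R$ be the hazard measure. Let $\Lambda_n$ be the measure to which each observed $X_i\le c$ contributes an atom at $X_i$ of mass

$$-\log\Big(1-\frac1{NR_N(X_i)}\Big)=\frac1N\Big(\frac1{R(X_i)}+O(\sqrt\delta)\Big).$$

This equality holds uniformly in $i$ for large $N$, by (A.3) and $-\log(1-z)=z+O(z^2)$. Sum it over the observed $X_i\in J$. By (A.2), (A.3) and $H_N(J)=O(|J|+\delta)$, we obtain

$$\Lambda_n(J)-\Lambda(J)=\int_J\frac{d(H_N-H)}R+O\big(\sqrt\delta\,H_N(J)\big)=O(\varepsilon_J). \tag{A.4}$$

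Let $J_0$ be the part of $[a_F,c]$ to the left of $J$. By (1.1) and the continuity of $F$,

$$\widehat F_n(J)=e^{-\Lambda_n(J_0)}\big(1-e^{-\Lambda_n(J)}\big),\qquad F(J)=e^{-\Lambda(J_0)}\big(1-e^{-\Lambda(J)}\big).$$

Since $e^{-x}$ is $1$-Lipschitz on $[0,\infty)$, applying (A.4) to $J$ and to $J_0$ yields

$$\begin{aligned}|\widehat F_n(J)-F(J)|&\le|\Lambda_n(J)-\Lambda(J)|+\Lambda(J)\,|\Lambda_n(J_0)-\Lambda(J_0)|\\&=O\big(\varepsilon_J+|J|\sqrt\delta\big)=O(\varepsilon_J).\qquad∎\end{aligned}$$

**Proof of Lemma 2.1.** By Assumption (3), $f$ is bounded on $[0,c]$ for some $c\in(b,b_F)$, and $b+h_n\le c$ for large $n$. We have

$$f_n(t)-\tilde f_n(t)=\frac1{h_n}\int_{[t-h_n,\,t+h_n]}K\Big(\frac{t-x}{h_n}\Big)\,d(\widehat F_n-F)(x).$$

The supremum and total variation of the integrand do not depend on $t$ or $n$. By (A.2) and (2.1), the right side is a.s. $O\big(h_n^{-1}\sqrt{\delta_n(2h_n+\delta_n)}\big)$, uniformly in $t\in[0,b]$. This is the stated bound. ∎

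**Proof of Theorem 2.2.** Since $\delta_n/h_n\to0$, Lemma 2.1 gives $\sup_{0\le t\le b}|f_n(t)-\tilde f_n(t)|\to0$ a.s. Also,

$$\sup_{0\le t\le b}|\tilde f_n(t)-f(t)|\le\int|K(u)|\,du\ \sup_{0\le t\le b,\ |v|\le h_n}|f(t-v)-f(t)|,$$

and this tends to zero because $f$ is continuous at each point of the compact set $[0,b]$. ∎
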